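# A Tight Worst-Case Gap between Laplacian Smoothing and Learned Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a graph can be ranked from preference pairs by smoothing scores with the directed Laplacian, or by learning a Pagerank flow that is close to the standard one in KL divergence. Agarwal and Chakrabarti (2007) related the two regularizers and found flows more accurate in experiments. We determine the worst-case expected error of both methods on noise-free data.

Fix the teleport probability. Suppose that all preferences hold with margin $1/\kappa$ under some flow within divergence $\epsilon\le1$ of the standard one, and that $A=\kappa\sqrt\epsilon$ exceeds a constant. From $m$ random pairs, a hard-margin flow learner that knows $\kappa$ has error $\Theta(\min\{1,A/m\})$, which is minimax optimal. Laplacian smoothing, even with its slack penalty chosen in hindsight, has error
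$$\Theta\big(\min\{1,\ (A^{7/6}+\epsilon^{1/4}A^{5/4})/m\}\big).$$
For $\epsilon=1$ the two methods therefore need on the order of $\kappa$ and $\kappa^{5/4}$ pairs. Over weighted graphs, the exponent $5/4$ is also exact for the pseudoinverse, regularized Laplacian and diffusion kernels.

## 1. Introduction

Suppose that we are given a directed graph and a sample of preferences $u\prec v$ between its nodes, and must produce scores that order future pairs correctly. Two convex programs for this task were compared by Agarwal and Chakrabarti (2007), henceforth AC.

**Laplacian smoothing:** The first is a ranking SVM regularized by the directed Laplacian $L$ (Chung, 2005; Agarwal, 2006). The square root of the Pagerank vector spans the null space of $L$, so the Pagerank order incurs no penalty.

**Flow learning:** The second fits a Markovian flow to the preferences and penalizes its KL divergence from the Pagerank flow (Agarwal et al., 2006). AC added a unit margin by letting the total flow grow to a level $\kappa$.

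AC showed that a flow of small divergence yields a score vector of bounded Laplacian penalty. They also observed that flows with a margin predicted better. Their analysis leaves open whether the correspondence extends to accuracy: if a flow of small divergence explains the data, can Laplacian smoothing learn from as few pairs as the flow learner?

**Our contributions:** We show that it cannot, and we find the exact order of the gap. Assume that a flow of divergence at most $\epsilon\le1$, scaled to total $\kappa$, satisfies every preference with unit margin. Put
$$A=\kappa\sqrt\epsilon,\qquad \Lambda=\max\{A^{7/6},\,A^{7/4}\kappa^{-1/2}\}=\max\{A^{7/6},\,\epsilon^{1/4}A^{5/4}\}.$$
For a fixed teleport probability and $A$ above a constant, the worst-case expected errors from $m$ pairs have the following orders, each capped at 1.

| Learner | Error | Theorems |
|---|---|---|
| Best possible | $A/m$ | 2, 3 |
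| Flows, with hard margin and total flow $2\kappa$ | $A/m$ | 2, 3 |
| Laplacian smoothing, with the best slack penalty | $\Lambda/m$ | 4, 6 |
| Spectral kernels of Section 6, with the best slack penalty, for $\epsilon=1$ | $\kappa^{5/4}/m$ | 10 |

The main result is the lower bound for Laplacian smoothing in Section 5. It uses an unweighted graph of outdegree one. The target differs from standard Pagerank only in its teleport vector, as do the targets in AC's experiments. The ratio $\Lambda/A$ always lies between $A^{1/6}$ and $A^{1/4}$, so the gap persists however small $\epsilon$ is, provided $A$ is large.

**Scope:** The bounds concern noise-free preferences and the worst case over graphs and distributions. They do not depend on the number of nodes. We make no claim that flows win on every instance, or that our dependence on the teleport probability is tight.

## 2. Preliminaries and previous work

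Let $G=(V,E)$ be a directed graph, with self-loops allowed and with transition matrix $Q$. It is *unweighted* if every node chooses uniformly among its out-edges. Fix $0<\alpha<1$ and add a dummy node $d$ to get $(\hat V,\hat E)$. From $v\in V$ the walk follows $Q$ with probability $\alpha$ and otherwise moves to $d$. From $d$ it moves to a uniform node of $V$.

Call this transition matrix $\hat Q$ and its stationary distribution $\pi$. Then $\pi(d)=(1-\alpha)/(2-\alpha)$. Put $\psi=\sqrt\pi$ and $q_{uv}=\pi(u)\hat Q(u,v)$.

A *flow* is a probability distribution $p$ on $\hat E$ such that every node $v$ has equal inflow and outflow $\phi(v)$, and $p_{vd}=(1-\alpha)\phi(v)$ for $v\in V$. In particular, $q$ is a flow. Logarithms are natural.

Training pairs $u_i\prec v_i$ of nodes in $V$ are drawn iid from a distribution $\mu$. Write $x_i=e_{v_i}-e_{u_i}$, and call $x_i\cdot f$ the *margin* of a score vector $f$ on the pair. The error of $f$ is
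$$R(f)=\mu\{u\prec v: f(v)\le f(u)\}.$$
Charging only $1/2$ for a tie would change our lower bounds by at most a factor of 2.

An instance $(G,\mu)$ is *$(\kappa,\epsilon)$-realizable* if some flow $p^*$ satisfies
$$\mathrm{KL}(p^*\|q)\le\epsilon,\qquad \phi^*(v)-\phi^*(u)\ge1/\kappa\quad\text{for all }u\prec v\text{ in the support of }\mu .$$
Throughout, $0<\epsilon\le1$ and $A\ge1$.

The flow learner solves
$$\min_{p\text{ a flow}}\ \mathrm{KL}(p\|q)\quad\text{subject to}\quad x_i\cdot\phi\ge1/F\ \text{ for all }i.\tag{KL}$$
This is the program in Section 5 of AC with slack forbidden and the total flow fixed at $F$, rescaled to unit mass.

With $\Pi=\mathrm{diag}(\pi)$, let $L=I-\frac12(\Pi^{1/2}\hat Q\Pi^{-1/2}+\Pi^{-1/2}\hat Q^\top\Pi^{1/2})$ and $\|f\|_L^2=f^\top Lf$. Laplacian smoothing solves
$$\min_{f\in\mathbb R^{\hat V}}\ \tfrac12\|f\|_L^2+B\sum_i(1-x_i\cdot f)_+,\tag{Lap}$$
where $0<B\le\infty$, and $B=\infty$ means hard constraints. Every minimizer satisfies $Lf=X$, where $X=\sum_ia_ix_i$ and the real multipliers $a_i$ obey
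$$0\le a_i\le B,\qquad a_i>0\Rightarrow x_i\cdot f\le1,\qquad a_i<B\Rightarrow x_i\cdot f\ge1.\tag{1}$$

**Fact 1.** *We have $L\psi=0$, and the other eigenvalues of $L$ lie in $[\frac{1-\alpha}2,2]$. Every flow satisfies $\|\sqrt\phi\|_L^2\le2\,\mathrm{KL}(p\|q)$.*

*Proof.* Expanding the square gives
$$\|f\|_L^2=\frac12\sum_{(u,v)\in\hat E}q_{uv}\Big(\frac{f(u)}{\psi(u)}-\frac{f(v)}{\psi(v)}\Big)^2.\tag{2}$$
Hence $L\psi=0$ and $0\preceq L\preceq2I$. The edges into $d$ alone contribute $\frac{1-\alpha}2\|f-\frac{f(d)}{\psi(d)}\psi\|^2$, which gives the eigenvalue bound. Finally, $\|\sqrt\phi\|_L^2\le2\|\sqrt\phi-\psi\|^2\le2\,\mathrm{KL}(\phi\|\pi)\le2\,\mathrm{KL}(p\|q)$, by the Hellinger–KL and data processing inequalities. □

**Leave-one-out:** Our upper bounds use a sample of $m+1$ pairs. Call an index $i$ *bad* if some solution trained without pair $i$ has margin at most 0 on it. By exchangeability, the expected error from $m$ pairs is at most the expected number of bad indices divided by $m+1$.

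In a hard-margin program, Carathéodory's theorem for cones lets us choose the multipliers so that $\{x_i:a_i>0\}$ is linearly independent. These *support pairs* then form a forest on $V$. We make this choice in all upper bounds.

Counting leave-one-out errors through multipliers is classical. See Zhang (2002) for general convex regularizers and Johnson and Zhang (2007) for Laplacian classification. Our treatment of the null vector $\psi$ adapts the way Vapnik and Chapelle (2000) treat the offset of an SVM.

**Comparison with known bounds:** For flows with a margin, the guarantee in Theorem 10 of AC does not tend to zero with $m$ when $\kappa>1$. Agarwal (2006; 2010) gives stability bounds for Laplacian ranking. Saha et al. (2019) prove consistency for related graph embeddings, with sample sizes that grow with $|V|$. These are upper bounds and do not separate the two programs.

Sharp margin bounds for general SVMs and halfspaces (Hanneke & Kontorovich, 2026; Larsen & Schalburg, 2025) scale with the squared norm of a separator of unit margin. The separator $2\kappa\sqrt{\phi^*}$ suggested by AC's correspondence has squared norm $O(A^2)$. In Section 4 we construct one of squared norm $O(A^{3/2})$. The true rate $\Lambda$ is smaller than both.

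Separations between Euclidean methods and multiplicative or $\ell_1$ methods are known when the features are dense (Kivinen et al., 1997; Ng, 2004), and they grow with the dimension. Here each example has two nonzero coordinates, and both rates are dimension-free. Nadler et al. (2009) describe a different failure of Laplacian smoothing, on geometric graphs with unboundedly many unlabeled points.

## 3. Generalization of flows with a margin

We first establish the benchmark against which (Lap) will be measured.

**Theorem 2.** *On every $(\kappa,\epsilon)$-realizable instance, the solution of* (KL) *with $F\ge2\kappa$ satisfies*
$$\mathbb E\,R(\phi)\le\frac{\sqrt{8F\kappa\epsilon}+12\kappa\epsilon}{m+1}.$$
*For $F=2\kappa$ this is at most $16A/(m+1)$.*

**Theorem 3.** *Let $A\ge4$. For every learner and every $m\ge1$, some $(\kappa,\epsilon)$-realizable instance forces $\mathbb E\,R\ge\frac1{48}\min\{1,A/m\}$.*

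*Proof of Theorem 2.* Let $p$ solve (KL) on $m+1$ pairs. Mixing a little of $q$ into $p^*$ gives a feasible flow that is positive on $\hat E$. Since $x\ln x$ has slope $-\infty$ at 0, both $p$ and the leave-one-out solutions are positive. The optimality conditions supply $a_i\ge0$, vanishing on slack constraints, such that every flow $p'$ satisfies
$$(p'-p)\cdot\ln(p/q)=\sum_ia_i\,x_i\cdot(\phi'-\phi).\tag{3}$$
For $p'=p^*$, the left side is $\mathrm{KL}(p^*\|q)-\mathrm{KL}(p^*\|p)-\mathrm{KL}(p\|q)\le\epsilon$. The right side is at least $(1/\kappa-1/F)\sum_ia_i$. Thus
$$\sum_ia_i\le2\kappa\epsilon.\tag{4}$$

Let $i$ be bad, and let $p'$ be the solution without it. Put $\Delta=\phi'-\phi$ and $\theta=-x_i\cdot\Delta\ge1/F$. Optimality of $p'$ gives $(p'-p)\cdot\ln(p'/q)\le0$. Also, $x_j\cdot\Delta\ge0$ for every support pair $j\ne i$. Using (3), and then data processing,
$$a_i\theta\ \ge\ (p'-p)\cdot\ln(p'/p)\ \ge\ \Delta\cdot\ln(\phi'/\phi)\ \ge\ \sum_v\frac{\Delta(v)^2}{\phi(v)+|\Delta(v)|}.$$
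The last step uses $|\ln(a/b)|\ge|a-b|/\max\{a,b\}$. One endpoint of pair $i$ has $|\Delta|\ge\theta/2$, and both endpoints have score at most $\phi(v_i)$. Therefore
$$a_i\ge\frac{\theta}{4\phi(v_i)+2\theta}\ge\frac1{4F\phi(v_i)+2}.\tag{5}$$

In particular, the bad pairs are support pairs. Let there be $k$ of them. Root the forest and assign each pair to its child endpoint. These endpoints are distinct, and $\phi(v_i)=\phi(u_i)+1/F$, so $\sum_{i\text{ bad}}\phi(v_i)\le1+k/F$. By (4), (5) and Cauchy–Schwarz,
$$\frac{k^2}{4F+6k}\le2\kappa\epsilon .$$
Hence $k\le\sqrt{8F\kappa\epsilon}+12\kappa\epsilon$. □

*Proof of Theorem 3.* We use the rare-example method of Ehrenfeucht et al. (1989). Let $k=\lfloor A/2\rfloor$, so that $k-1\ge A/6$. Take $2k$ nodes, each having only a self-loop, and group them into $k$ couples. Orient each couple at random.

Multiply $q$ by $1+\sqrt\epsilon$ on the edges at each preferred node, and by $1-\sqrt\epsilon$ on the edges at its partner. The result is a flow with divergence at most $\epsilon$ and margins at least $\sqrt\epsilon/(2k)\ge1/\kappa$.

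Give $k-1$ couples probability $1/(2\max\{m,k\})$ each, and give the last couple the rest. Each of the former is unseen with probability at least $1/2$, and is then misranked with probability at least $1/2$. The average error over orientations is at least $(k-1)/(8\max\{m,k\})$. □

## 4. Generalization of Laplacian smoothing

**Theorem 4.** *On every $(\kappa,\epsilon)$-realizable instance, any choice of minimizer of* (Lap) *with $B=\infty$ satisfies*
$$\mathbb E\,R(f)\le\frac{389\,\Lambda}{(1-\alpha)(m+1)}.$$

Fix a minimizer $f$ on $m+1$ pairs. We first show that bad indices have large multipliers.

**Lemma 5.** *All but at most four bad indices have $a_i\ge(1-\alpha)/16$.*

*Proof.* Let $f'$ be a solution without pair $i$ that misranks it. Put $\Delta=f'-f$ and $\theta=-x_i\cdot\Delta\ge1$. Optimality gives $f'^\top L\Delta\le0$, and $x_j\cdot\Delta\ge0$ for support pairs $j\ne i$. So
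$$\|\Delta\|_L^2\le-f^\top L\Delta=-X\cdot\Delta\le a_i\theta.$$

If $a_i=0$, then $f'$ lies on the line $f+\mathbb R\psi$ and violates only constraint $i$. Along either ray from $f$, a violated constraint stays violated. This accounts for at most two indices.

Discard also one support pair that maximizes $x_j\cdot\psi$ and one that minimizes it. For every remaining bad $i$, there are a support pair $j\ne i$ and a number $c\in[0,1]$ with $x_i-cx_j\perp\psi$. This vector has squared length at most 8. By Fact 1,
$$\theta\le-(x_i-cx_j)\cdot\Delta\le\frac4{\sqrt{1-\alpha}}\|\Delta\|_L\le4\sqrt{\frac{a_i\theta}{1-\alpha}}.$$
Since $\theta\ge1$, the claim follows. □

*Proof of Theorem 4.* For a real number $N\in[1,\kappa]$, call a node *heavy* if $\phi^*>1/N$ there. There are fewer than $N$ heavy nodes. Call a pair $u\prec v$ heavy if $u$ is heavy, in which case $v$ is too. Call it *light* otherwise.

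Let $h_N=3\kappa N^{-1/2}\sqrt{\phi^*}$. Its margin is nonnegative on every pair. On a light pair it is at least 1, because
$$\sqrt{\phi^*(u)+1/\kappa}-\sqrt{\phi^*(u)}\ \ge\ \frac{1/\kappa}{(\sqrt2+1)N^{-1/2}}.$$
Fact 1 gives $\|h_N\|_L\le3\sqrt2\,A/\sqrt N$.

Number the heavy nodes $1,2,\dots$ in increasing order of $\phi^*$, and give the other nodes the number 0. This vector has $L$-norm at most $\sqrt{2N^3}$, and adding it to $h_N$ gives a feasible point. Taking $N=\sqrt A$, we obtain
$$\|f\|_L\le4\sqrt2\,A^{3/4}.$$

Now take instead $N=\min\{A^{7/6},\kappa\}$. Then
$$\sum_{i\text{ light}}a_i\le X\cdot h_N=f^\top Lh_N\le\frac{24A^{7/4}}{\sqrt N}=24\Lambda.$$
The heavy support pairs form a forest on fewer than $N\le\Lambda$ nodes. By Lemma 5, the number of bad indices is at most $4+\Lambda+384\Lambda/(1-\alpha)$. □

## 5. Limits to Laplacian smoothing

Both exponents in Theorem 4 are exact, and tuning $B$ improves neither.

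**Theorem 6.** *For every $\alpha\in(0,1)$ there are $c_0,A_0>0$ with the following property. Whenever $A\ge A_0$ and $m\ge1$, some $(\kappa,\epsilon)$-realizable instance satisfies*
$$\mathbb E\Big[\inf_{0<B\le\infty}\ \inf_{f\text{ minimizing (Lap)}}R(f)\Big]\ge c_0\min\{1,\Lambda/m\}.$$
*The graph is unweighted and has outdegree one. The target is a personalized Pagerank flow whose teleport probabilities are within a factor of 3 of uniform.*

Informally, we order about $\sqrt A$ nodes against Pagerank. Fitting them pushes (Lap) to add a negative multiple of $\psi$ to its scores. That reverses many other pairs on which Pagerank was right, and about $\Lambda$ of those must be seen before they outweigh the first group. Extra pairs, called probes, make the learner fail if it avoids the push by taking $B$ small.

The case $m\le A$ is covered by the instance of Theorem 3. There, the vector $e_v-e_u$ of a couple is an eigenvector of $L$ with eigenvalue $1-\alpha$. So $Lf=X$ forces a tie on every unseen couple, and the expected error is at least $1/24$. From now on, $m\ge A$.

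### 5.1. The preferences

We choose a small constant $c_1$, then a small constant $c_2$, and then a large $A_0$. Constants in $O,\Omega,\Theta$ may depend on $\alpha$ and $c_1$, but not on $c_2$. Put $\bar\alpha=\alpha/(2-\alpha)$, $\Gamma=A^{7/4}\kappa^{-1/2}$, and
$$\bar\kappa=\lfloor\bar\alpha\kappa/2\rfloor,\qquad \ell=3\lfloor c_1\sqrt A\rfloor,\qquad H=\lfloor\bar\kappa/(9\ell)\rfloor,$$
$$s=\min\{\lfloor c_2\Lambda\rfloor,\lfloor\bar\kappa/6\rfloor\},\quad M=\lfloor c_2\Lambda/s\rfloor,\quad J=\lfloor\bar\kappa/(6s)\rfloor-1,\quad k=sM.$$

Since $A\le\kappa$, a small $c_1$ ensures $H\ge2\ell$. We have $c_2\Lambda/2\le k\le c_2\Lambda$. Either $M=1$, or else $J=0$ and $s=\Theta(\kappa)$.

Moreover, $k\sqrt s\le c_2A^{7/4}$. To see this, use $s\le k$ when $\Lambda=A^{7/6}$, and $s\le\kappa$ otherwise. As $H=\Theta(\kappa/\sqrt A)$ and $J+1=\Theta(\kappa/s)$, it follows that
$$\frac{\ell^3}{\sqrt H}=\Theta(\Gamma),\quad \frac k{\sqrt{J+1}}=O(c_2\Gamma),\quad \kappa(M-1)=O(c_2\Gamma),\quad \frac{M-1}{\sqrt H}=O(c_2\epsilon).\tag{6}$$

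Define a node set $U$ with three parts.

- The *ladder* has nodes $0,1,\dots,2\ell$. For $1\le j\le\ell$, rung $j$ consists of the *brace* $2j-2\prec2j-1$, the *probe* $2j-1\prec2j$, and the *spine* $2j-2\prec2j$.
- There are $s$ disjoint *fans*. Each has a winner $z$, has $M$ losers $w$, and carries the pairs $w\prec z$.
- One filler node belongs to no pair.

Each node has two integer sizes. On the ladder they are
$$n_v=M(H+\ell-v),\qquad n^*_v=M(H-\ell+v).$$
Elsewhere $n_v=n_v^*$. Losers have size $MJ+1$ and winners have size $M(J+1)+1$.

Put $n=M\bar\kappa$. The ladder has total size $MH(2\ell+1)\le n/3$. Since $M=1$ or $J=0$, the fans have total size at most $3sM(J+1)\le n/2$. Give the filler the remaining size, so that $\nu(v)=n_v/n$ and $\nu^*(v)=n_v^*/n$ are distributions. For every pair $u\prec v$, and for small $c_1$,
$$\nu^*(v)-\nu^*(u)\ge\frac1{\bar\kappa},\qquad \mathrm{KL}(\nu^*\|\nu)\le\sum_{v'}\frac{(\nu^*(v')-\nu(v'))^2}{\nu(v')}\le\frac{24\ell^3}{\bar\kappa H}\le\frac\epsilon3.\tag{7}$$

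The distribution $\mu$ gives each of the $k$ fan pairs probability $1/(2\max\{m,k\})$. The remaining mass, at least $1/2$, is shared equally among the rungs. Within a rung it is divided among probe, spine and brace in the ratio $1:4:45$.

Let $m_0\ge m/(100\ell)$ be the expected number of draws of a given probe. Call the sample *typical* if

- every probe is drawn at most $2m_0$ times, every spine between $3m_0$ and $5m_0$ times, and every brace at least $30m_0$ times;
- every fan receives at most $m_0$ draws, and all fans together receive at most $3k/4$.

For large $A$ we have $s\ge100\ell$. So a fan expects at most $m/(2s)\le m_0/2$ draws, and all fans together expect at most $k/2$. Also $m_0=\Omega(\sqrt A)$ and $s\le A^{5/4}$. By Chernoff and union bounds, the sample is typical with probability at least $1/2$ once $A_0$ is large.

### 5.2. Scores that follow a trend

We now isolate the property of a learner that the argument needs. Say that $f\in\mathbb R^U$ *splits* if there are $B\in(0,\infty]$ and multipliers obeying (1) such that
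$$f=y+t,\qquad y(v)=X(v)/\sigma_v,\qquad \sigma_v\in[\tfrac12,1],$$
and the *trend* $t$ satisfies the following conditions. Here $T=Bm_0$, and $b,\omega\in\mathbb R$ and $\eta\in[0,1/\alpha]$ are some numbers.

1. $t$ is constant on the winners and constant on the losers.
2. Either $\omega\ge0$ and $\xi(v)=\sqrt{(n_v+\eta)/M}$, or $\omega<0$ and $\xi(v)=\sqrt{(n^*_v+\eta)/M}$.
3. $\|t-b\xi\|_\infty\le\kappa^{-2}\min\{1,T\}$.
4. $\xi\cdot X=\omega b$, and $|\omega|=O(\kappa)$.

For (Lap) we will have $\omega=0$ and $t=b\xi$. The extra generality is for Section 6. Note that $X(v)$ and $y(v)$ have the same sign, and $|X(v)|\le|y(v)|\le2|X(v)|$.

**Lemma 7.** *If the sample is typical and $f$ splits, then $R(f)\ge\frac1{300}\min\{1,k/m\}$.*

We prove this by bounding the multipliers on the fans from above and those on the ladder from below. In the next two lemmas the sample is typical and $f$ splits. The *weight* of a pair is the sum of the multipliers of its copies in the sample.

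**Lemma 8.** *Let $\gamma=t(w)-t(z)$ for a loser $w$ and a winner $z$. If some unseen fan pair is ranked correctly, then $\gamma\le2\min\{M-1,T\}$, and the fan pairs have total weight at most $2k$.*

*Proof.* A fan pair of weight $a>0$ has margin at most 1. So $1\ge y(z)-y(w)-\gamma\ge y(z)+a-\gamma$. Hence all weights are below 1 in any fan with $y(z)>\gamma$.

If $w_0\prec z_0$ is unseen and correct, then $y(w_0)=0$ and $y(z_0)>\gamma$. Thus $X(z_0)\le M-1$. Typicality gives $X(z_0)\le T$ as well, and $\gamma<2X(z_0)$ proves the first claim.

In an arbitrary fan, either $y(z)>\gamma$ and $X(z)\le M$, or $X(z)\le y(z)\le\gamma\le2M$. Summing over the fans proves the second claim. □

**Lemma 9.** *Suppose that $t(v)-t(v-1)\le\frac18\min\{1,T\}$ along the ladder. If the probe of some rung $j_0\in(\ell/3,2\ell/3]$ is ranked correctly, then the ladder pairs have total weight at least $\ell^3/324$.*

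*Proof.* Let $\lambda_j$ be the combined weight of the spine and probe of rung $j$. With the conventions $\lambda_0=\lambda_{\ell+1}=X(2\ell+1)=0$,
$$X(2j)+X(2j+1)=\lambda_j-\lambda_{j+1}\qquad(0\le j\le\ell).\tag{8}$$
We use two consequences of (1) and typicality.

(a) *If the brace of rung $j$ has margin below 1, then $X(2j-1)>0$ and the probe of rung $j$ is misranked.* Indeed, $B$ is then finite and the brace has weight at least $30T$. So $y(2j-1)\ge X(2j-1)\ge28T$, while $y(2j)\le2\lambda_j\le14T$. The probe has margin at most $-14T+T/8<0$.

(b) *If $\lambda_j\le2T$, then the spine of rung $j$ has margin at least 1, and $y(2j)-y(2j-2)\ge3/4$.* Indeed, some copy of the spine has a multiplier below $B$.

By (a), the brace of rung $j_0$ has margin at least 1. The probe has positive margin, so the spine has margin above 1 and weight 0. Hence $\lambda_{j_0}\le2T$.

*Case 1: $y(2j_0)\ge0$.* We show by upward induction that, for $j_0\le j\le\ell$,
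$$\lambda_j\le2T,\qquad y(2j)\ge\tfrac34(j-j_0).$$
Suppose this holds for $j$. We claim that $X(2j+1)\ge0$. For $j=\ell$ this is our convention. If the next brace has margin at least 1, then $y(2j+1)\ge y(2j)+7/8>0$. Otherwise (a) applies.

Now (8) gives $\lambda_j-\lambda_{j+1}\ge\frac38(j-j_0)\ge0$, and (b) continues the induction. Therefore
$$\sum_{j=j_0}^{\ell}\lambda_j=\sum_{j=j_0}^{\ell}(j-j_0+1)(\lambda_j-\lambda_{j+1})\ge\frac{(\ell-j_0)^3}8\ge\frac{\ell^3}{216}.$$

*Case 2: $y(2j_0)<0$.* We show by downward induction that, for $1\le j\le j_0$,
$$\lambda_j\le2T,\qquad y(2j)\le-\tfrac34(j_0-j).$$
Suppose this holds for $j$. By (b), $y(2j-2)\le-\frac34(j_0-j+1)$.

We claim that $X(2j-1)\le1/8$. If the brace of rung $j$ has weight 0, then $X(2j-1)\le0$. Otherwise the brace has margin at most 1, while the spine has margin at least 1. Then $f(2j-1)\le f(2j)$, so $y(2j-1)\le y(2j)+1/8\le1/8$.

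Now (8) gives
$$\lambda_j-\lambda_{j-1}\ge\tfrac38(j_0-j+1)-\tfrac18\ge\tfrac14(j_0-j+1),$$
which continues the induction. Therefore
$$\sum_{j=1}^{j_0}\lambda_j=\sum_{j=1}^{j_0}(j_0-j+1)(\lambda_j-\lambda_{j-1})\ge\frac{j_0^3}{12}\ge\frac{\ell^3}{324}.\qquad\square$$

*Proof of Lemma 7.* The probes of the middle $\ell/3$ rungs have mass at least $1/300$. The unseen fan pairs have mass at least $\frac18\min\{1,k/m\}$. It suffices to show that one of these two sets is entirely misranked. Suppose instead that each contains a correct pair.

For large $A$, we have $H/2\le\xi^2\le2H$ on the ladder. So consecutive values of $\xi$ differ by between $1/(3\sqrt H)$ and $1/\sqrt H$. On fan pairs, $\delta=\xi(z)-\xi(w)$ is $\Theta((J+1)^{-1/2})$. In particular, $\delta=\Omega(\kappa^{-1/2})$ always, and $\delta=\Omega(1)$ if $M>1$.

Let $b_-=\max\{-b,0\}$. Lemma 8 and condition 3 give $b_-\delta\le2\min\{M-1,T\}+2\kappa^{-2}\min\{1,T\}$. Hence
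$$b_-=O\big(\min\{M-1,T\}+\kappa^{-3/2}\min\{1,T\}\big).\tag{9}$$

If $\omega\ge0$, then $\xi$ decreases along the ladder. If $\omega<0$, then $\xi$ has positive margin on every pair, so $\omega b=\xi\cdot X\ge0$ and $b\le0$. In both cases,
$$t(v)-t(v-1)\le b_-/\sqrt H+2\kappa^{-2}\min\{1,T\}.$$
By (9) and the last estimate in (6), this is at most $\frac18\min\{1,T\}$ when $c_2$ is small and $A_0$, and hence $H$, is large. Lemma 9 now gives
$$\Phi:=\sum_{i\text{ on the ladder}}a_i\,|x_i\cdot\xi|\ \ge\ \frac{\ell^3}{972\sqrt H}=\Omega(\Gamma).$$

On the other hand, condition 4 bounds $\Phi$ from above. If $\omega\ge0$, it reads $\Phi=\delta\sum_{i\text{ in a fan}}a_i-\omega b$. If $\omega<0$, it gives $\Phi\le\omega b$. In both cases Lemma 8, (6) and (9) yield
$$\Phi\le2k\delta+|\omega|\,b_-=O(c_2\Gamma+\kappa^{-1/2})=O(c_2+A^{-7/4})\,\Gamma.$$
This is a contradiction for small $c_2$ and large $A_0$. □

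### 5.3. The graph

*Proof of Theorem 6.* Make each $v\in U$ the center of a star. The center has a self-loop, and $n_v-1$ new leaves each have a single edge to $v$. The graph has $n$ nodes, all of outdegree one.

Put $\tau=\pi(d)/n$ and $\eta=(1-\alpha)/\alpha$. Each leaf has Pagerank $\tau$. Each center satisfies
$$(1-\alpha)\pi(v)=\tau+\alpha(n_v-1)\tau,\qquad\text{so}\qquad\pi(v)=\bar\alpha(n_v+\eta)/n.\tag{10}$$

*Realizability.* The edges of $\hat E$ that meet the star of $v$ have total $q$-mass $\nu(v)$. Multiply $q$ on these edges by $\rho_v=n_v^*/n_v\in[1/3,3]$. This gives a personalized Pagerank flow $p^*$ with
$$\mathrm{KL}(p^*\|q)=\mathrm{KL}(\nu^*\|\nu),\qquad\phi^*(v)=\bar\alpha\big(\nu^*(v)+\eta\rho_v/n\big).$$
Every pair $u\prec v$ has $\rho_v\ge\rho_u$. By (7), the divergence is at most $\epsilon$ and the margins are at least $\bar\alpha/\bar\kappa\ge1/\kappa$.

*Every minimizer splits.* Leaves occur in no pair, so we may minimize (2) over their scores first. Put $b'=f(d)/\psi(d)$. The star of $v$ then contributes $C_v(f(v)/\psi(v)-b')^2$ for some constant $C_v$.

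The two edges between $v$ and $d$ contribute $((1-\alpha)\pi(v)+\tau)/2$ to $C_v$. Each leaf joins $v$ to $d$ by two conductances in series, one of which is $\alpha\tau/2$. It therefore contributes between 0 and $\alpha\tau/2$. By (10), $C_v=(1-\alpha)\sigma_v\pi(v)$ with $\sigma_v\in[\frac12,1]$.

After dividing by $1-\alpha$ and rescaling $B$, the program becomes
$$\min_{f\in\mathbb R^U,\ b'\in\mathbb R}\ \tfrac12\sum_{v\in U}\sigma_v\big(f(v)-b'\psi(v)\big)^2+B\sum_i(1-x_i\cdot f)_+ .$$
Its optimality conditions are (1), together with $f(v)=X(v)/\sigma_v+b'\psi(v)$ and $\psi\cdot X=0$. By (10), $\psi$ is proportional on $U$ to $\xi(v)=\sqrt{(n_v+\eta)/M}$. So every minimizer, for every $B$, splits with $\omega=0$ and $t=b\xi$.

The sample is typical with probability at least $1/2$, and $k\ge c_2\Lambda/2$. Lemma 7 completes the proof. □

## 6. Spectral kernels

One might try to repair (Lap) by penalizing the direction $\psi$, or by removing it through the pseudoinverse $L^+$. We show that the lower bound survives both changes, and most other spectral transforms in the sense of Smola and Kondor (2003).

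Let $g$ be continuous and positive on $[\frac{1-\alpha}2,2]$, and let $g(0)\ge0$ be any finite number. Put $K=g(L)$, and write $K_V$ for its principal submatrix on $V$. The *$g$-learner* solves (Lap) over $\mathbb R^V$ with $\|f\|_L^2$ replaced by $\|f\|_K^2=f^\top K_V^{-1}f$. Its solution is $f=K_VX$, with multipliers obeying (1).

**Theorem 10.** *Fix $\alpha$ and such a function $g$. All constants below depend only on $\alpha$ and $g$.*

1. *With $B=\infty$, the $g$-learner has $\mathbb E\,R=O(\kappa^{5/4}/m)$ on every $(\kappa,\epsilon)$-realizable instance.*
2. *Suppose that $g(1-\alpha)\ne g(1)$. For all sufficiently large $A$ and all $m\ge1$, some $(\kappa,\epsilon)$-realizable instance on a weighted graph has $\mathbb E[\inf_BR]=\Omega(\min\{1,\Lambda/m\})$.*

The two bounds match when $\epsilon=1$. The hypothesis of part 2 holds for $L^+$, and for $(L+cI)^{-1}$ and $e^{-cL}$ with fixed $c>0$. It also holds for AC's regularizers $f^\top r(L)f$ whenever $r$ is positive, continuous and strictly increasing.

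*Proof.* If $x$ is supported on $V$, then $(x\cdot\psi)^2\le(1-\pi(d))\|x\|^2$. By Fact 1, the eigenvalues of $K_V$ therefore lie between two positive constants. So $\|\cdot\|_K$ is equivalent to the Euclidean norm, uniformly over graphs.

For part 1, repeat Section 4 with this norm. A bad index has $\theta^2\le2\|\Delta\|^2=O(a_i\theta)$, so $a_i=\Omega(1)$. We have $\|h_N\|_K=O(\kappa/\sqrt N)$. Taking $N=\sqrt\kappa$ gives $\|f\|_K=O(\kappa^{3/4})$. Taking $N=\kappa$ then bounds the number of bad indices by $\kappa+O(\kappa^{5/4})$.

For part 2, the case $m\le A$ follows from the ties on unseen couples, as before. Otherwise use the preferences of Section 5.1.

*Two graphs.* Let $V=U\cup W$, where $W$ is a large set of new nodes, each with transition distribution $\nu$ on $U$. In $G_0(\nu)$, every node of $U$ has only a self-loop. In $G_1(\nu)$, every node of $U$ also has transition distribution $\nu$. In both graphs, as $|W|\to\infty$, we have $\pi(W)\to\pi(d)$ and $\pi(v)\to\bar\alpha\nu(v)$ for $v\in U$.

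Put $\zeta=\sqrt\nu$ and $\bar w=\mathbf 1_W/\sqrt{|W|}$. The space spanned by $\mathbb R^U$, $\bar w$ and $e_d$ is invariant under $L$, and its dimension does not depend on $|W|$. The matrix $S=I-L$ has entries $(q_{uv}+q_{vu})/(2\psi(u)\psi(v))$. Its $U\times U$ block tends to $\alpha I$ in $G_0$ and to $\alpha\zeta\zeta^\top$ in $G_1$. In both graphs,
$$S(v,\bar w)\to\frac\alpha2\sqrt{\frac{\pi(d)}{\bar\alpha}}\,\zeta(v),\qquad S(v,d)\to\frac{1-\alpha}2\sqrt{\frac{\bar\alpha}{\pi(d)}}\,\zeta(v),\qquad S(\bar w,d)\to\frac{2-\alpha}2,$$
and $S(\bar w,\bar w)=S(d,d)=0$.

Thus the limit of $L$ acts on $\mathrm{span}(\zeta,\bar w,e_d)$ by a $3\times3$ matrix that depends only on $\alpha$. On $\mathbb R^U\cap\zeta^\perp$ it is the scalar $\lambda=1-\alpha$ for $G_0$, and $\lambda=1$ for $G_1$. All spectra lie in the closed set $\{0\}\cup[\frac{1-\alpha}2,2]$, on which $g$ is continuous. Hence
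$$K_U\to g(\lambda)I+\big(g_*-g(\lambda)\big)\zeta\zeta^\top,$$
where $g_*$ depends only on $\alpha$ and $g$.

Since $g(1-\alpha)\ne g(1)$, one of the two graphs has $g_*\ne g(\lambda)$. Call it $G_j$. Rescaling $g$ only rescales $B$, so we may assume that $K_U\to I+\beta\zeta\zeta^\top$. Here $\beta\ne0$ does not depend on $\nu$.

*Realizability.* Let $p^*$ be the reference flow of $G_j(\nu^*)$. By (7), its margins tend to limits of at least $2/\kappa$.

If $\beta<0$, give the learner the graph $G_j(\nu^*)$, for which $\zeta=\sqrt{\nu^*}$. Then $p^*=q$.

If $\beta>0$, give the learner $G_j(\nu)$. The flows $p^*$ and $q$ agree on the edges out of $d$ and on the edges from $W$ to $d$. In the limit, the remaining three classes of edges ($W$ to $U$, $U$ to $d$, and $U$ to $U$) each have the same mass under both flows. Within a class, $q$ is distributed according to $\nu$ or $\nu\otimes\nu$, and $p^*$ according to $\nu^*$ or $\nu^*\otimes\nu^*$. So $\lim\mathrm{KL}(p^*\|q)\le2\,\mathrm{KL}(\nu^*\|\nu)\le2\epsilon/3$.

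In either case the instance is realizable when $|W|$ is large.

*The solution splits.* On $U$, take
$$\sigma_v=1,\quad t=(K_U-I)X,\quad\eta=0,\quad\xi=\sqrt{\bar\kappa}\,\zeta,\quad\omega=\bar\kappa/\beta,\quad b=\xi\cdot X/\omega.$$
Conditions 2 and 4 hold by construction. If $u$ and $v$ are both winners or both losers, then $e_u-e_v$ is an eigenvector of $L$ with eigenvalue $\lambda$, for every $|W|$. So $t(u)=t(v)$, which is condition 1.

For condition 3, let $h$ be the restriction of $\kappa\phi^*$ to $V$. It has zero hinge loss, so $\|f\|_K\le\|h\|_K$, and
$$\sum_ia_i\le X\cdot h\le\|f\|_K\|h\|_K=O(\kappa^2).$$
Also $\sum_ia_i\le Bm\le100\ell T$. Hence $\|X\|_1=O(\kappa^2\min\{1,T\})$, uniformly in $B$, $W$ and the sample. Since $t-b\xi=(K_U-I-\beta\zeta\zeta^\top)X$, condition 3 holds once $|W|$ is large. Lemma 7 completes the proof. □

## 7. Conclusion

For noise-free preferences and a fixed teleport probability, flow learning with a suitably set margin is minimax optimal. Laplacian smoothing needs more pairs in the worst case, by a factor of order $A^{1/6}+(\epsilon A)^{1/4}$. AC's correspondence therefore cannot be strengthened to equal sample complexity, even on graphs of outdegree one, and Theorem 4 gives the strongest guarantee in terms of $\kappa$ and $\epsilon$ that holds for (Lap).

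The proof of Theorem 2 uses only the linearity of the balance constraints. So the advantage established here comes from the entropy regularizer and the bound on total flow. The corresponding comparison for noisy preferences remains open.
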